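# Tamper-Evident Noise Under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The noise added for differential privacy (DP) gives cover to an attacker who injects false data. We ask which noise gives the least cover. We consider $T$ releases of unbounded data under pure $\epsilon$-DP, where one user can move every release within a symmetric convex body $K$, and the damage of an injection is its average size in a norm $N$. The detector knows the true data, and the attacker does not see the noise sample she perturbs. The answer is governed by the 1-summing norm $\pi_1$ of the pair $(K,N)$, and it does not grow with $T$. For the best metrically private mechanism, the largest damage that no test detects with advantage above $\xi$ tends to $(2\pi_1/\epsilon)\ln\frac1{1-\xi}$ as $T\to\infty$. General $\epsilon$-DP mechanisms can lower this limit by at most $2\pi_1$. We also construct an additive noise and a threshold detector that hold adaptive attackers to damage $O(\pi_1/\epsilon)$, for every $T$ and fixed error probabilities. For scalar data, every $\epsilon$-DP additive noise that is independent over time conceals damage of order $\sqrt T/\epsilon$.**

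## I. Introduction

Systems that collect sensor data must protect their users and must also detect forged readings. Giraldo, Cardenas, Kantarcioglu and Katz [1] showed that these goals interfere, because false data can be hidden in the noise of **differential privacy** [2]. They found the best attack and detector for a given noise distribution under a Kullback–Leibler stealth constraint.

Their defender is also said to design the mechanism, but the mechanism stays fixed in their analysis. This leaves a natural question: *among all private mechanisms, which one is hardest to hide in?*

One might expect the concealed bias to scale with the noise. That would be bad for time series, since protecting a user over $T$ steps requires noise of order $T/\epsilon$. We show that the expectation is wrong as long as the attacker cannot see the noise sample she perturbs. Suitable noise of amplitude $T/\epsilon$ exposes an average bias of order $1/\epsilon$, whatever its pattern.

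**Contributions.** For arbitrary sensitivity bodies and damage norms, and a detector that knows the true data, we give:

1. an attack on *every* pure DP mechanism defined on unbounded data, additive or not;
2. an additive noise that matches the attack, including the constant as $T\to\infty$ among metrically private mechanisms;
3. an additive noise with one threshold detector that withstands adaptive attackers. For equal small error probabilities and long horizons, it is within a factor of three of optimal.

Section II states the problem. Section III presents the attack, Section IV the matching noise, and Section V the adaptive defense. Sections VI and VII revisit the two applications of [1]. Section VIII discusses related work, and Section IX concludes.

## II. Motivation and Problem Statement

Suppose one user can change each of $T$ real readings by $\Delta$. Add independent uniform noise on $[-a,a]$, with $a=2T\Delta/\epsilon$. A bias $z(k)$ pushes the $k$th residual out of this interval with probability $|z(k)|/2a$, provided $|z(k)|\le 2a$. The expected number of such events is $\epsilon/4\Delta$ times the average of $|z(k)|$, so the horizon cancels.

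Uniform noise does not satisfy pure DP, because of its hard edge. We will see that it suffices to move the edge by one random amount of order $\Delta/\epsilon$, shared by all time steps.

### A. Problem Statement

The data is $y=(y(1),\dots,y(T))\in\mathbb R^{dT}$. The case $T=1$ is a static query. Let $K\subset\mathbb R^d$ be an origin-symmetric convex body and put $\|y\|=\max_k\|y(k)\|_K$. Two inputs are adjacent if $\|y-y'\|\le1$, so a user may affect every time step, as in [1, Definition 5.1].

A **mechanism** is a family of probability measures $P_y$, for $y\in\mathbb R^{dT}$, on any measurable space. It is $\epsilon$-DP if $P_y\le e^\epsilon P_{y'}$ for adjacent inputs. Chaining adjacent inputs gives

$$P_y\le e^{\epsilon\|y-y'\|+\lambda}P_{y'}\quad\text{for all }y,y' \tag{1}$$

with $\lambda=\epsilon$. If (1) holds with $\lambda=0$, the mechanism is **metrically private** [3], and hence $\epsilon$-DP. This includes every additive noise whose log-density is $\epsilon$-Lipschitz, such as Laplace noise.

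A **detector** sees the output and knows $y$, as in the static model of [1], where it knows the honest output distribution. Remark 5.1 allows an inexact reference. We write $P^{fa}$ and $P^d$ for the probabilities of an alarm without and with an attack.

### B. Adversary Model

The attacker injects $z\in\mathbb R^{dT}$, so that the output has law $P_{y+z}$. For additive noise this is the same as adding $z$ to the output. She may know $y$. Until Section V she chooses $z$ before the noise is drawn. For a norm $N$ on $\mathbb R^d$, her **damage** is

$$\bar N(z)=\frac1T\sum_{k=1}^T N(z(k)).$$

*Definition 2.1:* The injection $z$ is *$\xi$-stealthy at $y$* if $P^d-P^{fa}\le\xi$ for every test, even one that is told $z$. Equivalently, $\int\min(dP_y,dP_{y+z})\ge1-\xi$.

This is the criterion of [1, Definition 2.1], imposed on all tests.

**Problem 1: Defender's Goal.** Over a given class of mechanisms, find

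$$\rho^*(\xi)=\inf_{(P_y)}\ \sup\{\bar N(z): z\text{ is $\xi$-stealthy at some }y\}.$$

### C. The Summing Norm

The **1-summing norm** of the identity map from $\|\cdot\|_K$ to $N$ is

$$\pi_1=\sup\Big\{\sum_{i=1}^m N(w_i):\ m\ge1,\ \sum_{i=1}^m\pm w_i\in K\text{ for all signs}\Big\}.$$

It cuts the influence of one user into pieces and adds up their damage. It can far exceed the damage $\max_{w\in K}N(w)$ of one user. For example, if $K=[-1,1]^d$ and $N=\|\cdot\|_\infty$, then $\pi_1=d$.

Let $K^\circ$ be the polar body. Pietsch's domination theorem [4, Theorem 2.12] gives a probability measure $\nu$ on $K^\circ$ with

$$N(w)\le\pi_1\int|\langle v,w\rangle|\,d\nu(v)\quad\text{for all }w\in\mathbb R^d. \tag{2}$$

We symmetrize $\nu$ so that it is even. Its support spans $\mathbb R^d$ because $N$ is a norm. The attack will use the vectors $w_i$, and both defenses will use $\nu$.

## III. Optimal Attack

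The attacker injects a few large spikes at distinct times. Each spike is a multiple of one of the $w_i$. Privacy prevents a mechanism from being sensitive to all candidate spikes at once.

*Theorem 3.1:* Let a mechanism satisfy (1), and suppose $\ell=\ln\frac1{1-\xi}-\lambda>0$. Let $1\le n\le T$ be an integer and

$$0<\rho<\frac{2\pi_1}{\epsilon}\cdot\frac{T-n+1}{T}\cdot n\,(1-e^{-\ell/n}). \tag{3}$$

Then there are $y$ and $z$ such that $\bar N(z)=\rho$ and $z$ is $\xi$-stealthy at $y$. In particular, if $\ell<2T$, this holds for every

$$0<\rho<\frac{2\pi_1\ell}{\epsilon}\Big(1-\sqrt{\ell/2T}\Big)^2. \tag{4}$$

*Proof:* Choose nonzero $w_1,\dots,w_m$ whose signed sums lie in $K$, with $s=\sum_iN(w_i)$ so close to $\pi_1$ that

$$b:=\frac{\epsilon\rho T}{2sn(T-n+1)}<1-e^{-\ell/n}.$$

Let $w_{ik}\in\mathbb R^{dT}$ equal $w_i$ at time $k$ and zero at other times. The candidate spikes are $u_{ik}=\frac{\rho T}{nN(w_i)}w_{ik}$. Each has damage $\rho/n$.

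**Step 1: smoothing.** Let $G$ be a countable dense subgroup of $\mathbb R^{dT}$ containing all $u_{ik}$. For $y\in G$ let $p_y=dP_y/dP_0$. After discarding a null set of outputs $o$, we have $0<p_y\le e^{\epsilon\|y-y'\|+\lambda}p_{y'}$ for all $y,y'\in G$. For every $y\in\mathbb R^{dT}$ define

$$q_y(o)=\sup_{y'\in G}e^{-\epsilon\|y-y'\|}p_{y'}(o).$$

This function is jointly measurable, and $\ln q_y(o)$ is $\epsilon$-Lipschitz in $y$. For $y\in G$ we have $p_y\le q_y\le e^\lambda p_y$. By continuity, $1\le\int q_y\,dP_0\le e^\lambda$ for every $y$.

Fix a small $\zeta>0$, and let $\omega(y)\propto e^{-\zeta\|y\|}$ be a probability density. Call a positive function $F(y,o)$ *admissible* if it is integrable against $dy\,dP_0$ and $\ln F$ is $(\epsilon+\zeta)$-Lipschitz in $y$. The function $F_0(y,o)=\omega(y)q_y(o)$ is admissible, and $\int F_0\ge1$.

**Step 2: one spike.** Let $F$ be admissible, and let $I$ be a set of at least $T-n+1$ times. Every signed sum of the $w_{ik}$ has norm at most one. Choosing the signs to match the derivatives, we get, almost everywhere,

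$$\sum_{k\in I}\sum_i|\partial_{w_{ik}}F|\le(\epsilon+\zeta)F.$$

Integrating and rescaling gives

$$\sum_{k\in I}\sum_iN(w_i)\int|\partial_{u_{ik}}F|\le(\epsilon+\zeta)\frac{\rho T}{n}\int F.$$

The weights on the left add up to $s|I|$. So some $u=u_{ik}$ with $k\in I$ satisfies $\int|\partial_uF|\le2b'\int F$, where $b'=b(1+\zeta/\epsilon)$. We take $\zeta$ small enough that $b'<1$.

The function $F'(y,o)=\min\{F(y,o),F(y+u,o)\}$ is again admissible, and

$$\int F'=\int F-\frac12\int|F(y+u,o)-F(y,o)|\ge(1-b')\int F.$$

**Step 3: iteration.** Apply Step 2 $n$ times, starting from $F_0$ and taking $I$ to be the times not yet used. Let $z$ be the sum of the chosen spikes and $F_n$ the final function. The times are distinct, so $\bar N(z)=\rho$ and $\|z\|\le C:=\max_{i,k}\|u_{ik}\|$. Moreover,

$$F_n(y,o)\le\min\{F_0(y,o),F_0(y+z,o)\}\le e^{\zeta C}\omega(y)\min\{q_y(o),q_{y+z}(o)\}.$$

Since $\int F_n\ge(1-b')^n$, some $y$ satisfies

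$$\int\min(q_y,q_{y+z})\,dP_0\ge e^{-\zeta C}(1-b')^n.$$

The right side exceeds $e^{-\ell}$ when $\zeta$ is small. The left side is continuous in $y$, so it exceeds $e^{-\ell}$ at some $y\in G$. For this $y$,

$$\int\min(p_y,p_{y+z})\,dP_0\ge e^{-\lambda-\ell}=1-\xi.$$

To obtain (4), take $n=\lceil\sqrt{\ell T/2}\,\rceil\le T$. Then $n(1-e^{-\ell/n})\ge\ell(1-\ell/2n)$, and both $(n-1)/T$ and $\ell/2n$ are at most $\sqrt{\ell/2T}$. ■

## IV. Countermeasure: Designing the Noise

For a noise density $e^{-\psi}$, a bound on the gradient $\nabla\psi$ gives privacy, while the *distribution* of that gradient controls detection. We therefore prescribe this distribution, using the following theorem of Cordero-Erausquin and Klartag.

*Lemma 4.1 ([5, Theorem 2]):* Let $\mu$ be a probability measure on $\mathbb R^D$ with mean zero, not supported in a proper subspace. There is a convex, lower semicontinuous $\psi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ such that $\nabla\psi$ pushes $e^{-\psi}dx$ forward to $\mu$. Its set of discontinuities has zero $(D-1)$-dimensional Hausdorff measure.

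*Theorem 4.1:* For every $T$ there is a metrically private additive log-concave noise such that, for all $y$ and $z$,

$$\int\min(dP_y,dP_{y+z})\le\exp\Big(-\frac{\epsilon\bar N(z)}{2\pi_1}\Big).$$

*Proof:* Draw $v\sim\nu$ and an independent uniform time $k$. Let $\mu$ be the law of the vector that equals $\epsilon v$ at time $k$ and zero elsewhere. Lemma 4.1 gives a probability density $f=e^{-\psi}$ on $\mathbb R^{dT}$.

The measure $\mu$ is supported on vectors of dual norm at most $\epsilon$. Hence $\psi$ is $\epsilon$-Lipschitz on the interior of its domain. If that domain were not the whole space, $\psi$ would be discontinuous on its entire boundary, which has positive $(dT-1)$-dimensional measure. So $\psi$ is $\epsilon$-Lipschitz everywhere, and the noise is metrically private.

Let $h(t)=\int\min\{f(x),f(x-tz)\}\,dx$. The integrand is log-concave in $(x,t)$, so $h$ is log-concave by Prékopa's theorem [6]. Since $h(0)=1$, for $0<t\le1$ we have

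$$-\ln h(1)\ge\frac{-\ln h(t)}{t}\ge\frac{1-h(t)}{t}=\frac12\int\frac{|f(x)-f(x-tz)|}{t}\,dx.$$

Let $t\to0$. Fatou's lemma and (2) give

$$-\ln h(1)\ge\frac12\int|\langle\nabla\psi,z\rangle|f=\frac{\epsilon}{2T}\sum_k\int|\langle v,z(k)\rangle|\,d\nu\ge\frac{\epsilon\bar N(z)}{2\pi_1}.\qquad■$$

Theorems 3.1 and 4.1 together give our answer to Problem 1.

*Corollary 4.1:* Let $\ell=\ln\frac1{1-\xi}<2T$. Over metrically private mechanisms,

$$\frac{2\pi_1\ell}{\epsilon}\Big(1-\sqrt{\ell/2T}\Big)^2\le\rho^*(\xi)\le\frac{2\pi_1\ell}{\epsilon}.$$

Over all $\epsilon$-DP mechanisms the upper bound is unchanged. If $\ell>\epsilon$, the lower bound holds with $\ell-\epsilon$ in place of $\ell$.

For metrically private mechanisms the two bounds meet both as $T\to\infty$ and, for any fixed $T$, as $\xi\to0$.

*Remark 4.1:* The papers [1] and [7] measure stealth by Kullback–Leibler divergence. Its local form is $z^\top\mathcal Iz/2$, where $\mathcal I$ is the Fisher information of the noise. Take $T=1$, and let $\pi_2^2$ be the supremum of $\sum_iN(w_i)^2$ over families with $\sum_i\langle v,w_i\rangle^2\le1$ for all $v\in K^\circ$. Over noises with $\epsilon$-Lipschitz log-density,

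$$\max\ \min_{z\ne0}\frac{z^\top\mathcal Iz}{N(z)^2}=\frac{\epsilon^2}{\pi_2^2}.$$

The upper bound follows from $\sum_iw_i^\top\mathcal Iw_i=E\sum_i\langle\nabla\psi,w_i\rangle^2\le\epsilon^2$. For equality, Pietsch's theorem gives an even probability measure $\nu_2$ on $K^\circ$ with $N(z)^2\le\pi_2^2\int\langle v,z\rangle^2d\nu_2$. Apply Lemma 4.1 to the law of $\epsilon v$ with $v\sim\nu_2$.

## V. Extension to Adaptive Attacks and a Single Detector

The test behind Theorem 4.1 depends on $z$. A deployed detector must be fixed in advance, and the attacker can react to earlier outputs. We now handle both issues.

### A. The Shape of the Noise

We replace the interval of Section II by a convex body whose facets have normals distributed according to $\nu$. Write $|Q|$ for the volume of $Q$ and $h_Q(v)=\max_{x\in Q}\langle v,x\rangle$ for its support function.

*Lemma 5.1:* For every $c>0$ there is an origin-symmetric convex body $L\subset\mathbb R^d$ such that every nonempty compact convex set $Q$ satisfies

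$$|Q|\le|L|\exp\Big(c\int(h_Q-h_L)\,d\nu\Big). \tag{5}$$

*Proof:* Let $d\ge2$. Push $c|v|_2\,d\nu(v)$ forward to the unit sphere by $v\mapsto v/|v|_2$. The resulting measure $\sigma$ is even and is not concentrated on a great subsphere. By Minkowski's existence theorem [8], it is the surface area measure of a symmetric convex body $L'$.

The body $L=L'/|L'|$ has surface area measure $S_L=|L|\sigma$. Thus $c\int h_Q\,d\nu=|L|^{-1}\int h_Q\,dS_L$, which equals $d$ when $Q=L$. Minkowski's first inequality [8] states that $\frac1d\int h_Q\,dS_L\ge|L|^{1-1/d}|Q|^{1/d}$. Therefore

$$\frac{|Q|}{|L|}\le\Big(\frac cd\int h_Q\,d\nu\Big)^d\le\exp\Big(c\int h_Q\,d\nu-d\Big).$$

For $d=1$, take $L=[-a,a]$ with $1/a=c\int|v|\,d\nu$. The same display holds, and its first step is an equality. ■

Fix $0<\theta<\epsilon$ and take $L$ from Lemma 5.1 with $c=\theta/T$. Put $L_r=L+rK$ and $V(r)=|L_r|$.

**Mechanism.** Draw one secret $R\ge0$ with density proportional to $e^{-\epsilon r}V(r)^T$. Given $R$, draw $\eta(1),\dots,\eta(T)$ independently and uniformly from $L_R$. At time $k$, release $y(k)+\eta(k)$.

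**Detector.** Raise an alarm at time $k$ if the received value minus $y(k)$ lies outside $L_\tau$, where $\tau\ge0$ is a threshold.

### B. Guarantee Against Adaptive Attackers

An **adaptive attacker** chooses $z(k)$ using $y$, her own coins, $R$, and $\eta(1),\dots,\eta(k-1)$. The current and future noise samples are hidden from her.

*Theorem 5.1:* The mechanism is metrically private. The probability of any false alarm during the $T$ steps is at most $e^{-(\epsilon-\theta)\tau}$. For every adaptive attacker and every $\rho$,

$$\Pr[\text{no alarm and }\bar N(z)\ge\rho]\le2\exp\Big(\frac\theta2\Big(\tau-\frac\rho{\pi_1}\Big)\Big). \tag{6}$$

*Proof:* **Privacy.** The noise density is proportional to

$$\int_0^\infty e^{-\epsilon r}\prod_k\mathbf 1\{x(k)\in L_r\}\,dr=\frac1\epsilon\exp\Big(-\epsilon\max_k\operatorname{dist}_K(x(k),L)\Big).$$

Its logarithm is $\epsilon$-Lipschitz for $\|\cdot\|$.

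**False alarms.** Since $h_K\le1$ on $K^\circ$, inequality (5) gives $V(\tau)\le V(0)e^{\theta\tau/T}$. The function $\ln V$ is concave by the Brunn–Minkowski inequality, so $V(r+\tau)\le V(r)e^{\theta\tau/T}$ for all $r\ge0$. The density $g$ of $R$ therefore satisfies $g(r+\tau)\le e^{-(\epsilon-\theta)\tau}g(r)$. Integrating gives $\Pr[R>\tau]\le e^{-(\epsilon-\theta)\tau}$, and a false alarm requires $R>\tau$.

**Detection.** Given $R=r$, an injection $w\in\mathbb R^d$ passes one step with probability $|Q|/V(r)$, where $Q=L_r\cap(L_\tau-w)$. If $Q$ is nonempty, then for $v\in K^\circ$,

$$h_Q(v)-h_L(v)\le\min\{r,\ \tau-\langle v,w\rangle\}.$$

The average of the right side over $v$ and $-v$ is at most $\frac12(r+\tau-|\langle v,w\rangle|)$. Since $\nu$ is even, (5) and (2) yield

$$\frac{|Q|}{V(r)}\le\frac{V(0)}{V(r)}\exp\Big(\frac{\theta}{2T}\Big(r+\tau-\frac{N(w)}{\pi_1}\Big)\Big). \tag{7}$$

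Set $W_0=1$ and

$$W_k=\mathbf 1\{\text{no alarm up to time }k\}\exp\Big(\frac{\theta}{2T\pi_1}\sum_{j\le k}N(z(j))\Big).$$

Conditionally on everything the attacker knows at time $k$, the sample $\eta(k)$ is uniform on $L_R$. By (7), the conditional expectation of $W_k$ is at most $W_{k-1}\frac{V(0)}{V(R)}e^{\theta(R+\tau)/2T}$. Hence

$$E[W_T\mid R=r]\le\Big(\frac{V(0)}{V(r)}\Big)^Te^{\theta(r+\tau)/2}.$$

Because $V$ is increasing, $\int_0^\infty e^{-\epsilon r}V(r)^Tdr\ge V(0)^T/\epsilon$. It follows that

$$E[W_T]\le\epsilon\,e^{\theta\tau/2}\int_0^\infty e^{-(\epsilon-\theta/2)r}\,dr\le2e^{\theta\tau/2}.$$

Markov's inequality gives (6). ■

*Corollary 5.1:* Let $\alpha,\beta\in(0,1)$.

(a) For every $T$, there are $\theta$ and $\tau$ such that $P^{fa}\le\alpha$ and every adaptive attacker has probability at most $\beta$ of raising no alarm while causing damage at least

$$\frac{\pi_1}{\epsilon}\Big(\sqrt{\ln(1/\alpha)}+\sqrt{2\ln(2/\beta)}\Big)^2.$$

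(b) Suppose $\ell=\ln\frac1{\alpha+\beta}-\epsilon>0$. No $\epsilon$-DP mechanism and detector give such a guarantee for all $y$, even against fixed injections, at a damage level below $\frac{2\pi_1}{\epsilon}(1-e^{-\ell})$. If $\ell<2T$, none does so below $\frac{2\pi_1\ell}{\epsilon}(1-\sqrt{\ell/2T})^2$.

*Proof:* For (a), set $\tau=\ln(1/\alpha)/(\epsilon-\theta)$. The bound (6) equals $\beta$ at

$$\rho=\pi_1\Big(\frac{\ln(1/\alpha)}{\epsilon-\theta}+\frac{2\ln(2/\beta)}{\theta}\Big), \tag{8}$$

and we minimize over $\theta$. For (b), apply Theorem 3.1 with $\lambda=\epsilon$ and $\xi$ slightly below $1-\alpha-\beta$, using (3) with $n=1$ and then (4). The resulting injection has $P^d\le\alpha+\xi<1-\beta$. ■

For fixed $\alpha+\beta\le\frac12e^{-\epsilon}$, the optimal damage is therefore $\Theta(\pi_1/\epsilon)$, uniformly in $K$, $N$, $d$ and $T$. If $\epsilon$ is fixed, $\alpha=\beta\to0$ and $T/\ln(1/\alpha)\to\infty$, the ratio between (a) and (b) tends to $(1+\sqrt2)^2/2<2.92$.

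*Remark 5.1 (inexact reference):* Suppose the detector has only a prediction with $\|\hat y-y\|\le\kappa$. Let it accept residuals in $L_{\tau+\kappa}$. The false alarm bound is unchanged, and an accepted residual relative to $y$ lies in $L_{\tau+2\kappa}$. So (8) increases by $2\kappa\pi_1$.

*Remark 5.2 (what must be hidden):* The strongest attacker of [1] sees both the raw data and the current output, and can replace the output by any accepted value. Our bounds do not apply to her. She can do as much damage as the noise itself, which is of order $T\Delta/\epsilon$ for scalar data by the packing argument of [9].

A man-in-the-middle with no information about the data is covered. If $y$ is uniform on a cube of side $H$, the total variation distance between $(\eta,y+\eta)$ and $(\eta,y)$ tends to zero as $H\to\infty$. Thus (6) holds up to $o(1)$ for an attacker who sees the whole output but not $y$.

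## VI. First Case Study: Smart Metering

Here $d=1$, $K=[-\Delta,\Delta]$ and $N=|\cdot|$, so $\pi_1=\Delta$. The damage is the mean absolute bias.

Take $\theta=\epsilon/2$. The noise of Section V is uniform on $[-a,a]$ with the shared half-width $a=2T\Delta/\epsilon+\Delta R$. The detector is the ordinary threshold test of [1, Eq. (22)]. Since $\Pr[R>r]\le e^{-\epsilon r/2}$, the noise variance is at most $(4T^2+8T+8)\Delta^2/3\epsilon^2$. For $T\ge5$ this is below the Laplace variance $2T^2\Delta^2/\epsilon^2$.

The correlation over time is necessary, as the next result shows.

*Proposition 6.1:* Let $0<\xi<1$.

(a) Every $\epsilon$-DP additive noise that is independent over time admits a $\xi$-stealthy injection with damage at least $\frac\Delta2\lfloor\xi\sqrt T/\epsilon\rfloor$.

(b) For Laplace noise of scale $T\Delta/\epsilon$ and any fixed detector, some injection with damage $\xi^{2/3}T^{2/3}\Delta/\epsilon$ has $P^d-P^{fa}\le\xi$.

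(c) For the $(\epsilon,\delta)$ Gaussian noise with $\sigma=\sqrt{2T\ln(1.25/\delta)}\,\Delta/\epsilon$, the same holds with damage $2\sqrt{\xi\ln(1.25/\delta)}\,T^{1/4}\Delta/\epsilon$.

*Proof:* (a) Let $\epsilon_k$ be the exact privacy level of step $k$. Independence gives $\sum_k\epsilon_k\le\epsilon$, so at least half of the steps have $\epsilon_k\le2\epsilon/T$. Shift each of these by $j\Delta$, with $j=\lfloor\xi\sqrt T/\epsilon\rfloor$. Each shift has Kullback–Leibler divergence at most $(j\epsilon_k)^2/2$ [10], for a total of at most $2j^2\epsilon^2/T$. By Pinsker's inequality, the total variation distance is at most $\xi$.

(b) Shift each step by $\pm t$ times the noise scale, with independent random signs and $t\le1$. In standard units, the likelihood ratio of one step is $\cosh t$ for $|x|\ge t$. For $|x|<t$, an event of probability at most $t$, it lies in $[e^{-t},\cosh t]$. Its $\chi^2$ divergence is therefore at most $t^4+t^3\le2t^3$. The total variation distance over $T$ steps is at most $\sqrt{Tt^3}$. Take $t=(\xi^2/T)^{1/3}$, and fix signs that do at least as well as the average.

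(c) Argue as in (b). One step has divergence at most $\ln(1+\chi^2)=\ln\cosh t^2\le t^4/2$, so the total variation distance is at most $t^2\sqrt T/2$. Take $t=\sqrt{2\xi}\,T^{-1/4}$. ■

Consider a year of half-hourly readings, so $T=17{,}520$, and let $\alpha=\beta=0.05$. By (b), no detector for Laplace noise meets these error rates at a mean bias of $600\Delta/\epsilon$. By (8), our noise meets them at $21\Delta/\epsilon$, against adaptive attackers and with lower variance.

## VII. Second Case Study: Traffic Counts

In the traffic model of [1], a vehicle passes each of $M$ sensors once. Suppose all road cells have the same number of lanes and each sensor reports $n$ samples. One vehicle then changes the record of each sensor by at most a constant $c$ in $\ell_1$ norm.

We let the index $k$ run over sensors, so that $T=M$ and $d=n$, and we take $K$ to be the $\ell_1$ ball of radius $c$. Let each record pass through an invertible linear filter $A$, and put $N(w)=\|Aw\|_2$. Let $a$ be the largest Euclidean norm of a column of $A$.

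Grothendieck's theorem [4, Theorem 1.13] states that an operator from $\ell_1$ to $\ell_2$ has 1-summing norm at most $K_G<1.8$ times its operator norm. Hence

$$ca\le\pi_1\le K_G\,ca.$$

Consider injections chosen independently of the noise, with $\alpha$ and $\beta$ fixed as after Corollary 5.1. The optimal undetected damage per sensor is $\Theta(ca/\epsilon)$. It does not grow with the number of sensors, and it depends on the number of samples only through $a$.

For comparison, the Gaussian mechanism of [1] uses $\sigma=c\sqrt{M\ln(1.25/\delta)}/\epsilon$. With $A=I$, the proof of Proposition 6.1(c) shows that it conceals damage $\sqrt{2\xi\ln(1.25/\delta)}\,(Mn)^{1/4}c/\epsilon$ from any fixed detector.

## VIII. Related Work

The closest work is [1], together with its precursor [11]. Ünsal and Önen [12], [13] derive detection thresholds for an additive bias under scalar Laplace and Gaussian mechanisms. Farokhi and Mohajerin Esfahani [7] do optimize the noise against bias injection, using a local Kullback–Leibler criterion. Their vector results measure privacy by Fisher information, and their DP result concerns scalar queries. Remark 4.1 gives the optimum of that criterion for metrically private noise in every dimension.

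Cheu, Smith and Ullman [14] bound how far a given number of corrupted users can skew a locally private protocol. Their attacker is limited by the number of users she controls, whereas ours is limited by detection. We know of no earlier publication that determines the minimax stealthy damage for vector releases, or that bounds it independently of the horizon.

Several ingredients come from elsewhere. Sampling uniformly from a body with a random radius is the method of the $K$-norm mechanism [9]. For scalar data, the noise of Theorem 4.1 is the $\ell_\infty$ mechanism of Steinke and Ullman [15], who introduced it for accuracy. The noise of Section V adds a flat top to it.

The link between overlaps of translates and shadows of convex bodies is classical [16], and Ball [17] constructed bodies whose shadows are all large. Step 2 of Theorem 3.1 is in the spirit of Farmer and Johnson [18], who showed that the linear and Lipschitz summing norms of a linear map agree. The random signs in Proposition 6.1 are a standard device in minimax testing [19].

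## IX. Conclusions

When the detector has a reference for the data and the attacker cannot see the current noise sample, the size of the noise does not determine how much false data it hides. Under pure DP the unavoidable damage is governed by $\pi_1/\epsilon$, and correlated noise keeps it from growing with the horizon.

Several questions remain. We have not determined the exact constant for a single fixed detector, nor the optimum over $(\epsilon,\delta)$-DP mechanisms. For general $K$ our constructions rest on existence theorems, and we bound neither their sampling cost nor their accuracy. We also do not treat detectors whose only reference is computed from the attacked stream.
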